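\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\relu}{\operatorname{relu}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{The Sharp Sample Threshold for a Benign Landscape\\ in Phase Retrieval Under a Generative Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In phase retrieval under a generative prior, a signal $G(x_0)$ is estimated from $m$ Gaussian magnitude measurements by least squares over the latent space $\R^k$ of a $d$-layer ReLU network $G$. For wide random networks, this objective is known to have favorable global geometry once $m$ exceeds $k\log n$ times a large unspecified power of $d$, where $n$ is the signal dimension. In this paper, we determine how many measurements that geometry requires. We show that $m=O(kd^4\log d)$ measurements give a descent direction at every point other than $x_0$ outside a small ball around a negative multiple of $x_0$. We then show that this order is optimal and identify the leading constant. For each angle $\theta\in(0,\pi)$, as $d\to\infty$, spurious local minima within angle $\theta$ of a given $x_0$ disappear at $m=(2+o(1))(k-1)d^4\log d/\psi(\theta)^2$, where $\psi$ is an explicit infinite product. Removing them for all signals at once takes twice as many measurements. The results are uniform in $k\ge2$, and they cover expansive networks with dependent layers as well as non-expansive networks with independent layers.
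\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ be a known Gaussian matrix, and suppose that only the magnitudes $b=|Ay_0|$ of a signal $y_0\in\R^n$ are observed. A generative prior postulates that $y_0=G(x_0)$ for a latent code $x_0\in\R^k$ and a known network
\[
G(x):=\relu(W_d\cdots\relu(W_2\relu(W_1x))\cdots),\qquad W_i\in\R^{n_i\times n_{i-1}},\quad n_0=k,\quad n_d=n .
\]
Hand, Leong and Voroninski \cite{HLV18} proposed to find $x_0$ by solving
\begin{equation}\label{obj}
\min_{x\in\R^k} f(x):=\frac12\big\||AG(x)|-|AG(x_0)|\big\|^2 .
\end{equation}
Their main theorem concerns expansive Gaussian networks. If $m\ge c\,dk\log(n_1\cdots n_d)$, it provides a descent direction outside two small balls, centered at $x_0$ and at a negative multiple $-\rho_dx_0$. The factor $c$ is polynomial in $\epsilon^{-1}$ for an accuracy $\epsilon=O(d^{-32})$. The bound is therefore linear in $k$, but it leaves open how the landscape really depends on the depth and the widths.

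\paragraph{Our contribution.} We lower the sufficient number of measurements to its optimal order, and we locate the transition exactly for deep networks.

\begin{thm}[Informal]
Let $G$ be a sufficiently wide Gaussian network. If $m=\Omega(kd^4\log d)$, then with high probability $f$ has a descent direction at every $x\ne x_0$ outside a small ball around $-\rho_dx_0$. Moreover, for each $\theta\in(0,\pi)$ and as $d\to\infty$, there is a sharp threshold at
\[
m=\frac{2(k-1)\,d^4\log d}{\psi(\theta)^2},
\]
with $\psi$ given by \eqref{psi}. Above it, $x_0$ is the only non-zero critical point within angle $\theta$ of $x_0$. Below it, and provided $m\gg k$, that cone contains a spurious local minimum. If all signals are considered simultaneously, the threshold doubles.
\end{thm}

Thus both the fourth power of $d$ and the logarithm are properties of \eqref{obj} itself. In particular, the customary summary $m=O(kd^2\log n)$ of the theorem in \cite{HLV18} cannot hold with a universal constant. Our lower bound concerns the landscape of \eqref{obj}. It makes no claim about identifiability or about other estimators.

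\paragraph{Prior guarantees for the landscape.} The random network model and the Weight Distribution Condition are due to Hand and Voroninski \cite{HV}, who treated linear measurements. The closest results to ours are \cite{HLV18} and three later papers. In \cite{HLV20}, a subgradient method for \eqref{obj} is shown to converge to $x_0$, which in particular removes the exceptional ball around $x_0$. The sample bound there has the same form as in \cite{HLV18}, with $\epsilon=O(d^{-102})$. Daskalakis, Rohatgi and Zampetakis \cite{DRZ} removed the logarithm from the required expansion of each layer. Cocola \cite{Cocola} allowed contracting layers, proved the bound $m\ge \mathrm{poly}(d)\,k\sum_i\log(en_i/k)$ for linear measurements, and extended the non-expansive theory to phase retrieval. We use these last two works to handle the weights. All of these sample bounds carry a logarithm of the widths and a large power of $d$. We know of no earlier lower bound in terms of $d$ for the landscape.

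\paragraph{Related work.} Generative priors for compressed sensing were introduced in \cite{Bora}. Guarantees for minimizers of the amplitude loss appear in \cite{LGS}, information theoretic lower bounds for worst-case generators in \cite{LS}, and thresholds for message passing in \cite{Aubin}. Wang, D\'iaz and Jiang \cite{WDJ} show, for robust phase retrieval without a prior, that a benign population landscape need not survive sampling. Di Lillo \cite{DiLillo} counts critical points of infinitely wide random networks. The way deep ReLU networks contract angles is governed by the kernel of \cite{ChoSaul}. Its asymptotics are known \cite{HDR,MP}, and we rederive the form we need.

Our lower bound borrows three ideas. We compare sums with Gaussian vectors by the interpolation of \cite{CCK}, applied to a max-min statistic as in \cite{PT}. We find a prescribed shape among many Gaussian samples by a shift of measure, as in proofs of Strassen's law \cite{Strassen}. We select an adverse signal in two greedy stages, as in the generalized random energy model \cite{Derrida}.

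\subsection{Notation}

Throughout, $k,d\ge2$ and $n_i\ge k$. We set
\[
\LL:=\sum_{i=1}^d\log(en_i/k),\qquad \kappa:=3\pi/d .
\]
The map computed by the first $i$ layers is $G_i$, and $G_0$ is the identity. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\psi_1}$ for the subexponential norm, $\hat x=x/\|x\|$, and $\mathcal B(x,r)$ for a closed ball. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ is equality up to such constants.

The one-sided directional derivative is $D_wf(x)$. The Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$, and any null set of such points may be ignored \cite[Theorem 2.5.1]{Clarke}. One has $D_wf(x)\le\max_{v\in\partial f(x)}\ip vw$. A point is \emph{critical} if $0\in\partial f(x)$; every local minimum is critical. Standard facts on nets, Gaussian matrices, and the Bernstein and Sudakov--Fernique inequalities can be found in \cite{Vershynin}.

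\section{The Landscape in Expectation}

We give the entries of $W_i$ variance $2/n_i$, so that $G$ roughly preserves norms. Compared with the variance $1/n_i$ of \cite{HLV18}, this only multiplies $f$ by $2^d$. Define
\[
g(\theta):=\cos^{-1}\Big(\frac{(\pi-\theta)\cos\theta+\sin\theta}{\pi}\Big),\qquad g_d:=g^{\circ d},\qquad H(\varphi):=\frac2\pi\sin\varphi+\Big(1-\frac{2\varphi}\pi\Big)\cos\varphi .
\]
An infinitely wide layer turns an angle $\theta$ into $g(\theta)$. For a standard Gaussian vector $a$ and unit vectors $y,y_0$ at angle $\varphi$, we have $\E|\ip ay\ip a{y_0}|=H(\varphi)$.

Let $\|x_0\|=1$. For $x\neq0$ we always abbreviate $s=\|x\|$, $\theta=\angle(x,x_0)$ and $\varphi=g_d(\theta)$. With infinite widths and infinitely many measurements, the objective becomes
\[
F(x):=\tfrac12(s^2+1)-sH(\varphi).
\]
Let $w_{x,x_0}:=(\cos\theta\,\hat x-x_0)/\sin\theta$ be the unit direction in which $\theta$ increases. Then
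\begin{equation}\label{gradF}
\nabla F(x)=(s-H(\varphi))\,\hat x+\Big(1-\frac{2\varphi}\pi\Big)\sin\varphi\; g_d'(\theta)\,w_{x,x_0},
\end{equation}
where the second term is zero for $\theta\in\{0,\pi\}$. The gradient vanishes only at $x_0$ and at $-\rho_dx_0$, where $\rho_d:=H(g_d(\pi))=1-O(d^{-2})$.

For large $d$ this landscape is very flat in the angular direction. By Lemma \ref{angle}, for fixed $\theta\in(0,\pi)$ we have $g_d(\theta)\sim\kappa$ and
\begin{equation}\label{psi}
d^2g_d'(\theta)\longrightarrow\psi(\theta):=\frac{9\pi^2}{\theta^2}\prod_{i=0}^\infty\frac{g'(\theta_i)\,\theta_i^2}{\theta_{i+1}^2}\asymp\frac{(\pi-\theta)^2}{\theta^2},\qquad\theta_i:=g^{\circ i}(\theta).
\end{equation}
This suggests where the threshold lies. The mean angular slope is about $\kappa g_d'(\theta)$, and sampling perturbs it with standard deviation about $\kappa/\sqrt m$. The perturbation decorrelates over distances of order $1/d$, so the sphere carries roughly $d^{k-1}$ independent copies of it. The largest of them cancels the mean slope when $m$ equals
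\begin{equation}\label{mstar}
m_*(\theta):=\frac{2(k-1)\log d}{g_d'(\theta)^2}\sim\frac{2(k-1)d^4\log d}{\psi(\theta)^2}.
\end{equation}

\section{Main Theoretical Analysis}

We call $G$ an \emph{$\epsilon$-wide Gaussian network} if each $W_i$ has i.i.d.\ $\mathcal N(0,2/n_i)$ entries and one of the following holds, where $K$ is a sufficiently large universal constant:
\begin{itemize}
\item[(E)] $n_i\ge K\epsilon^{-4}n_{i-1}$ for all $i$, with arbitrary dependence between layers;
\item[(I)] the layers are independent and $n_i\ge K\epsilon^{-4}k\big(1+\sum_{1\le j<i}\log(en_j/k)\big)$ for all $i$.
\end{itemize}
In all statements, $A$ has i.i.d.\ $\mathcal N(0,1/m)$ entries and is independent of $G$. Our first result holds at every depth.

\begin{thm}\label{upper}
There are universal constants $K_1,K_2$ with the following property. Fix $0<\delta\le1$, and let $G$ be an $\epsilon$-wide Gaussian network with $\epsilon\le(\delta/(K_1d))^{16}$. Suppose that
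\begin{equation}\label{samples}
m\ge K_2\,k\,(d/\delta)^4\log(d/\delta)+\sqrt\epsilon\,k\LL .
\end{equation}
Then with probability at least $1-\sum_ie^{-c\epsilon^3n_i}-Ce^{-c(\delta/d)^4m}$, the following holds for all $x_0\ne0$. For every $x\notin\{0,x_0\}\cup\mathcal B(-\rho_dx_0,\delta\|x_0\|)$ there is a direction $w$ with
\[
D_wf(x)\le\max_{v\in\partial f(x)}\ip vw<0 .
\]
In addition, $D_xf(0)<0$ for all $x\neq0$.
\end{thm}

In earlier bounds, the width term $k\LL$ is multiplied by a power of $\epsilon^{-1}$. In \eqref{samples} it is multiplied by $\sqrt\epsilon$, and it is at most $k$ whenever the widths permit $\epsilon\le\LL^{-2}$. For example, this is the case if $n_i=R^ik$, or if the layers are independent and $n_i=Rk$, for every $R\ge C(d/\delta)^C$. The sample complexity then does not involve the widths at all. We have not optimized the exponents in the width requirements.

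Our second result gives the exact threshold.

\begin{thm}\label{sharp}
Fix $\theta_*\in(0,\pi)$ and $\gamma\in(0,1)$. Consider any sequence of $\epsilon$-wide Gaussian networks with $d\to\infty$ and $\epsilon\le d^{-17}$, along which $k\ge2$ may vary arbitrarily. Let either $\nu=1$ and $\mathcal X$ consist of one deterministic non-zero code, or $\nu=2$ and $\mathcal X=\R^k\setminus\{0\}$. The following hold with probability tending to one.
\begin{itemize}
\item[(a)] If $m\ge(1+\gamma)\,\nu\,m_*(\theta_*)$ and $m\ge\sqrt\epsilon\,k\LL$, then for every $x_0\in\mathcal X$ the only non-zero critical point of $f$ with $\angle(x,x_0)\le\theta_*$ is $x_0$.
\item[(b)] If $m\le(1-\gamma)\,\nu\,m_*(\theta_*)$ and $m/k\to\infty$, then for some $x_0\in\mathcal X$ the function $f$ has a local minimum $x$ with
\[
f(x)>0,\qquad \|x\|=(1+o(1))\|x_0\|,\qquad\theta_*-6/\log d\le\angle(x,x_0)\le\theta_* .
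\]
\end{itemize}
\end{thm}

Apply (b) with $\theta_*=\pi-2\delta$ for a fixed $\delta\le1/2$. By \eqref{psi}, for large $d$ the conclusion of Theorem \ref{upper} fails throughout the range $k\ll m\le ck(d/\delta)^4\log d$. So the first term of \eqref{samples} is optimal up to a universal constant.

For a concrete case, take $k=2$ and $n_i=2d^{Bi}$ with any fixed integer $B\ge70$. Then $kd^2\log n$ and $dk\log(n_1\cdots n_d)$ are of order $d^3\log d$. Any constant multiple of this many measurements leaves a spurious local minimum nearly orthogonal to $x_0$. This is consistent with the formal theorem of \cite{HLV18}, and it shows that the factor $c$ there must grow with $d$.

The randomness of the weights enters only through one deterministic condition. It is Cocola's range restricted form \cite{Cocola} of the condition in \cite{HV}.

\paragraph{Range Restricted Weight Distribution Condition.} For non-zero $y,y'$ at angle $\vartheta$, put
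\[
W_{+,y}:=\diag(Wy>0)W,\qquad Q_{y,y'}:=\frac{\pi-\vartheta}{\pi}I+\frac{\sin\vartheta}{\pi}M_{\hat y\leftrightarrow\hat y'},
\]
where $M_{\hat y\leftrightarrow\hat y'}$ swaps $\hat y$ and $\hat y'$ and annihilates their orthogonal complement. The network satisfies the \emph{R2WDC} with constant $\epsilon>0$ if
\[
\big|\ip{((W_i)_{+,y}^\top(W_i)_{+,y'}-Q_{y,y'})z}{z'}\big|\le\epsilon\|z\|\|z'\|
\]
for every $i$, all non-zero $y,y'$ in the range of $G_{i-1}$, and all $z,z'$ that are differences of two points of that range.

\begin{thm}\label{det}
Theorems \ref{upper} and \ref{sharp} remain true, with probabilities taken over $A$ alone, for deterministic networks that satisfy the R2WDC with constant $\epsilon$. The term $\sum_ie^{-c\epsilon^3n_i}$ is then omitted.
\end{thm}

\subsection{Proof sketch for Theorems \ref{upper} and \ref{sharp}}

\begin{itemize}
\item The Jacobian of $AG$ varies little over short distances, and the kinks of the amplitude loss are concave. Hence subgradients of $f$ are controlled by difference quotients with a step polynomial in $1/d$. These can be handled by a net in the latent space.
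\item The sampling error is proportional to $\|G(x)-G(x_0)\|$, which is only $O(1/d)$ near the unit sphere. Comparing it with \eqref{gradF} gives Theorem \ref{upper}. A second net at scale about $1/d$, together with the exact variance, gives Theorem \ref{sharp}(a).
\item On a cap of radius about $1/d$, the fluctuation of $f$ resembles a Gaussian field whose covariance at distance $\tau$ is $\mathrm{const}-\tau^2/2+\tau^3+O(\tau^4)$. Because of the cubic term, a fluctuation that cancels the mean slope can also form a small well at almost no extra cost in probability. Below the threshold, some cap does both.
\end{itemize}
Theorems \ref{upper} and \ref{sharp} follow from Theorem \ref{det} and Proposition \ref{weights}, both proved in the Appendix.

\begin{thebibliography}{99}
\bibitem{Aubin} B.~Aubin, B.~Loureiro, A.~Baker, F.~Krzakala, L.~Zdeborov\'a. Exact asymptotics for phase retrieval and compressed sensing with random generative priors. arXiv:1912.02008.
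\bibitem{Bora} A.~Bora, A.~Jalal, E.~Price, A.~Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.
\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov, K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2013.
\bibitem{ChoSaul} Y.~Cho, L.~Saul. Kernel methods for deep learning. \emph{NIPS}, 2009.
\bibitem{Clarke} F.~Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{Cocola} J.~Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599.
\bibitem{DRZ} C.~Daskalakis, D.~Rohatgi, M.~Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. \emph{NeurIPS}, 2020. arXiv:2006.04237.
\bibitem{Derrida} B.~Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.} 46, 1985.
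\bibitem{DiLillo} S.~Di Lillo. Critical points of random neural networks. arXiv:2505.17000.
\bibitem{HLV18} P.~Hand, O.~Leong, V.~Voroninski. Phase retrieval under a generative prior. \emph{NeurIPS}, 2018. arXiv:1807.04261.
\bibitem{HLV20} P.~Hand, O.~Leong, V.~Voroninski. Compressive phase retrieval: optimal sample complexity with deep generative priors. arXiv:2008.10579.
\bibitem{HV} P.~Hand, V.~Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. arXiv:1705.07576.
\bibitem{HDR} S.~Hayou, A.~Doucet, J.~Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019.
\bibitem{LGS} Z.~Liu, S.~Ghosh, J.~Scarlett. Towards sample-optimal compressive phase retrieval with sparse and generative priors. arXiv:2106.15358.
\bibitem{LS} Z.~Liu, J.~Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744.
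\bibitem{MP} S.~Matzberger, J.~Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696.
\bibitem{PT} G.~Peccati, N.~Turchi. The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. arXiv:2109.12137.
\bibitem{Strassen} V.~Strassen. An invariance principle for the law of the iterated logarithm. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 3, 1964.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WDJ} P.~Wang, M.~D\'iaz, L.~Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.
\end{thebibliography}

\section{Appendix}

By homogeneity we take $\|x_0\|=1$. The rows of $\sqrt mA$ are independent copies of $a\sim\mathcal N(0,I_n)$, and $\E_m$ denotes the average of a function of $a$ over these rows. Put
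\[
\ell(y,y_0):=\tfrac12\big(|\ip ay|-|\ip a{y_0}|\big)^2,\qquad\text{so that}\qquad f(x)=\E_m\,\ell(G(x),G(x_0)).
\]
We use a small parameter $q\le1/d$, the step $h:=q^8$, and, for unit $w$, the difference quotient
\[
Y(x,w,x_0):=h^{-1}\big[\ell(G(x+hw),G(x_0))-\ell(G(x),G(x_0))\big].
\]
Finally, let $\Delta(x):=|s-H(\varphi)|+\varphi$. Since $H(0)=1$ and $|H'|\le1$, we have $\Delta(x)\ge|s-1|$.

\subsection{Full Proof of Theorem \ref{det}}

\begin{proof}[Proof of the conclusion of Theorem \ref{upper}]
Let $q=\delta/(K_1d)$ and $t=q^4m$. If $K_1$ is large, and $K_2$ is large in terms of $K_1$, then Proposition \ref{conc} applies. We work on its event.

For unit $u$, the function $s\mapsto f(su)$ is a convex quadratic on $[0,\infty)$. Its derivative is jointly continuous in $(s,u)$, so for $s>0$ it equals $\ip vu$ for every $v\in\partial f(su)$. For $s\in[1/4,2]$, Proposition \ref{conc}(b) shows that this derivative is $s-H(\varphi)+O(q^2)$. Since $2/\pi\le H(\varphi)\le1$, convexity makes it negative for $0\le s\le1/4$ and positive for $s\ge2$. This settles the origin and all points outside the annulus $1/4\le s\le 2$. If $0<\|x-x_0\|<q$, then Proposition \ref{conc}(c) lets us take $w=x_0-x$.

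Now let $x$ lie in the annulus with $\|x-x_0\|\ge q$. Then $|s-1|\ge q/2$ or $\theta\ge q/2$, and in either case $\Delta(x)\ge cq$ by Lemma \ref{angle}(ii). Proposition \ref{conc}(b) therefore gives
\[
\|v-\nabla F(x)\|\le Cq^2\Delta(x)\qquad\text{for all }v\in\partial f(x).
\]
So $w=-\nabla F(x)$ has the required property unless
\begin{equation}\label{small}
\|\nabla F(x)\|\le Cq^2\Delta(x).
\end{equation}
As $d\ge2$, we have $\varphi\le\cos^{-1}(1/\pi)<\pi/2$. Together with \eqref{gradF} and $g_d'\le1$, this yields
\begin{equation}\label{big}
\|\nabla F(x)\|\ge\max\big\{|s-H(\varphi)|,\ c\,g_d'(\theta)\Delta(x)\big\}.
\end{equation}
Thus \eqref{small} forces $|s-H(\varphi)|\le Cq^2$ and $g_d'(\theta)\le Cq^2$. By Lemma \ref{angle}(ii), the latter implies $\pi-\theta\le Cdq$. Hence, for large $K_1$,
\[
\|x+\rho_dx_0\|\le|s-H(\varphi)|+|H(\varphi)-\rho_d|+(\pi-\theta)\le Cdq\le\delta.\qedhere
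\]
\end{proof}

In the next two proofs, implied constants may depend on $\theta_*$ and $\gamma$. They do not depend on $k$, and all $o(1)$ terms are uniform over the points and indices involved.

\begin{proof}[Proof of the conclusion of Theorem \ref{sharp}(a)]
Let $q=1/(K_0d)$ and $t=K_0k\log(1/q)$, with $K_0$ from Proposition \ref{conc}. That proposition applies for large $d$, and $\sqrt{t/m}=O(d^{-2})$.

\textbf{Localization.} Let $x\notin\{0,x_0\}$ be critical with $\theta\le\theta_*$. The preceding argument gives $\|\nabla F(x)\|=O(d^{-2})\Delta(x)$. By \eqref{big} and $\varphi=O(1/d)$, we obtain $|s-1|=O(d^{-2})$ and $g_d'(\theta)=O(d^{-2})$. Lemma \ref{angle}(ii) then gives $\theta>\theta_-$ for a constant $\theta_->0$. It remains to exclude critical points for pairs in
\[
\mathcal P:=\big\{(x,x_0):\ x_0\in\mathcal X,\ \|x_0\|=1,\ |s-1|<d^{-3/2},\ \theta_-<\theta<\theta_*+1/d\big\}.
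\]
For $p=(x,x_0)\in\mathcal P$, put $w_p=w_{x,x_0}$, which is $O(1)$-Lipschitz in $p$, and $Y_p=Y(x,w_p,x_0)/\kappa$. By Proposition \ref{conc}(a), \eqref{gradF} and Lemma \ref{angle},
\begin{equation}\label{meanY}
\E Y_p=(1+o(1))\,g_d'(\theta)\ge(1-o(1))\,g_d'(\theta_*).
\end{equation}

\textbf{The variance.} Let $\eta_p=(G(x)-G(x_0))/\kappa$ and $\zeta_p=(G(x+hw_p)-G(x))/h$. Lemmas \ref{geom} and \ref{angle}(iii) give $\|\eta_p\|=1+o(1)$ and $\|\zeta_p\|\le1+o(1)$. By Lemma \ref{loss},
\[
\|Y_p\|_{\psi_1}=O(1),\qquad\big\|Y_p-\ip a{\eta_p}\ip a{\zeta_p}\big\|_{L^2}=o(1).
\]
In particular $\ip{\eta_p}{\zeta_p}=\E Y_p+o(1)=o(1)$, and so
\[
\Var Y_p=\|\eta_p\|^2\|\zeta_p\|^2+\ip{\eta_p}{\zeta_p}^2+o(1)\le1+o(1).
\]
Suppose $\|p-p'\|\le1/(d\log d)$. Then $\|\eta_p-\eta_{p'}\|=o(1)$ because $G$ is $2$-Lipschitz. Also $\|\zeta_p-\zeta_{p'}\|=o(1)$, because by Lemma \ref{geom}(iii) the Jacobian of $G$ varies by $o(1)$ on $\mathcal B(x,2/(d\log d))$. Hence $\|Y_p-Y_{p'}\|_{L^2}=o(1)$.

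\textbf{Two nets.} The unit sphere of $\R^k$ has $\tau$-nets of size $(C/\tau)^{k-1}$ for $\tau\le1$. So $\mathcal P$ has a coarse net of mesh $1/(d\log d)$ whose cardinality has logarithm at most $(1+o(1))\nu(k-1)\log d$. By Lemma \ref{bern}(i), with probability tending to one,
\begin{equation}\label{devY}
|(\E_m-\E)Y_p|\le(1+o(1))\sqrt{2\nu(k-1)\log d/m}
\end{equation}
on this net. Next take a fine net of mesh $h^2$, whose cardinality has logarithm $O(k\log d)$. Apply Lemma \ref{bern}(i) to $Y_p-Y_{p'}$, where $p$ is a fine point and $p'$ is its nearest coarse point. These differences have variance $o(1)$, so all their deviations are $o(\sqrt{k\log d/m})$. Thus \eqref{devY} holds on the fine net. By Proposition \ref{conc}(a), it holds on all of $\mathcal P$ up to an additive $O(h)$.

Combining this with \eqref{meanY}, \eqref{mstar} and \eqref{semi}, we find, for every $x_0$ and almost every $x$ with $p\in\mathcal P$,
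\[
\ip{\nabla f(x)}{w_p}\ge\kappa\,g_d'(\theta_*)\big(1-(1+\gamma)^{-1/2}-o(1)\big)-O(d^{-7/2}).
\]
The right side is positive, since $\kappa g_d'(\theta_*)$ has order $d^{-3}$. For fixed $x_0$ the set of such $x$ is open and $w_p$ is continuous, so the same bound holds for every subgradient. Hence no such $x$ is critical.
\end{proof}

\begin{proof}[Proof of the conclusion of Theorem \ref{sharp}(b)]
Define
\[
M:=\Big\lfloor\exp\min\big\{(1-\tfrac\gamma2)(k-1)\log d,\ \sqrt{mk}\big\}\Big\rfloor,\qquad t:=\nu\log M,\qquad\lambda:=\sqrt{2t/m},\qquad\mu:=g_d'(\theta_*)/\lambda .
\]
Then $t/k\to\infty$ and $\lambda\to0$. If the first term attains the minimum, then $\mu^2\le(1-\gamma)/(1-\gamma/2)+o(1)$. If the second does, then $m\le k\log^2d$ and $\mu=o(1)$. So for large $d$ we have $\mu\le1-\gamma/4$, and in particular $d^{-2}=O(\lambda)$.

\textbf{Candidate locations.} Let $\omega=1/\log d$. Pick a unit $x_*\in\mathcal X$ and a unit $u_*$ at angle $\theta_*-3\omega$ from it. A spherical cap of radius $\omega$ contains at least $(cd/\log^2d)^{k-1}\ge M$ points at mutual distance at least $(\log d)/d$. Let $U$ consist of $M$ such points in the cap around $u_*$. If $\nu=2$, let $V$ consist of $M$ such points in the cap around $x_*$. If $\nu=1$, let $V=\{x_*\}$. There are $e^t$ pairs $p=(u,x_0)\in U\times V$.

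For each $u\in U$, choose a linear isometry $O_u:\R^{k-1}\to u^\perp$ with $O_ue_1=w_{u,x_*}$. Let $r\in(0,1)$ be a small constant depending only on $\gamma$, to be fixed below. For $\|z\|\le r$, let $u_z$ be the unit vector in the direction of $u+\kappa O_uz$. For all $x_0\in V$ we have $\angle(u_z,x_0)\in[\theta_*-6\omega,\theta_*]$ and
\[
\angle(u_z,x_0)-\angle(u,x_0)=\kappa(z_1+o(1)),\qquad\angle(u_z,u_{z'})=\kappa(\|z-z'\|+o(1)).
\]
Write $\rho=\rho_d$ and
\[
X_{p,z}:=\kappa^{-2}\big[\ell(G(\rho u_z),G(x_0))-\ell(G(\rho u),G(x_0))\big].
\]
By \eqref{meanloss}, \eqref{gradF} and Lemma \ref{angle},
\begin{equation}\label{meanX}
\E X_{p,z}=g_d'(\theta_*)(z_1+o(1))=\lambda(\mu z_1+o(1)).
\end{equation}

\textbf{The covariance.} Let
\[
\Gamma(\tau):=1-\frac{\tau^2}{(1+\tau)^2}=1-\tau^2+2\tau^3+O(\tau^4).
\]
By Lemmas \ref{geom}(ii) and \ref{angle}(iii), any unit vectors $y,y'$ at angle $\kappa\tau$ satisfy $\|G(y)-G(y')\|^2=\kappa^2(1-\Gamma(\tau)+o(1))$, uniformly in $\tau$. Put $\eta_{p,z}=(G(\rho u_z)-G(x_0))/\kappa$. Recall that $1-\rho=O(\kappa^2)$, and note that $\Gamma(\tau)\to0$ as $\tau\to\infty$. For $p'=(u',x_0')$, polarization gives
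\[
\ip{\eta_{p,z}}{\eta_{p',z'}}=\tfrac12\big(\Gamma(\|z-z'\|)\one_{u=u'}+\one_{x_0=x_0'}\big)+o(1).
\]
By Lemma \ref{loss},
\begin{equation}\label{lipX}
\|X_{p,z}-X_{p,z'}\|_{\psi_1}\le C\|z-z'\|,\qquad\big\|X_{p,z}-\tfrac12\ip a{\eta_{p,z}}^2+\tfrac12\ip a{\eta_{p,0}}^2\big\|_{L^2}=o(1).
\end{equation}
The covariance of $\frac12\ip a\eta^2$ and $\frac12\ip a{\eta'}^2$ is $\frac12\ip\eta{\eta'}^2$. For our vectors it equals
\[
\tfrac18\Gamma(\|z-z'\|)^2\one_{u=u'}+\tfrac14\Gamma(\|z-z'\|)\one_{p=p'}+\tfrac18\one_{x_0=x_0'}+o(1).
\]
The third term does not depend on $z,z'$, so it cancels in increments.

We have $\Gamma(\tau)=\int_0^\infty e^{-s}(1+s\tau)e^{-s\tau}\,ds$, a mixture of Mat\'ern kernels. Hence $\Gamma(\|z-z'\|)$ and its square are covariances in every dimension. Let $P_u$, for $u\in U$, and $R_p$, for $p\in U\times V$, be independent centered Gaussian fields on $\R^{k-1}$ with covariances $\Gamma^2/4$ and $\Gamma/2$, respectively. We have shown that the covariances of $X$ agree entrywise, up to $o(1)$, with those of
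\[
Z_{p,z}:=\tfrac1{\sqrt2}\big[P_u(z)-P_u(0)+R_p(z)-R_p(0)\big].
\]

\textbf{Finding a well.} Let $\mathcal Z$ be a $(k/t)$-net of the sphere $\{\|z\|=r\}$ with $|\mathcal Z|\le(3t/k)^k\le e^t$. The functions $\Gamma^2/4$, $\Gamma/2$ and their average all satisfy the hypothesis of Lemma \ref{well}. Fix $r$ small enough for all three. We claim that, with probability tending to one, some $p$ satisfies
\begin{equation}\label{gwell}
Z_{p,z}\ge\sqrt{2t}\,(r^2-\mu z_1)\qquad\text{for all }z\in\mathcal Z .
\end{equation}
If $\nu=1$, apply Lemma \ref{well} to the $M$ independent fields $(P_u+R_p)/\sqrt2$. If $\nu=2$, apply it first to the fields $P_u$ to select $u$. Then, conditionally on these fields, apply it to the $M$ fields $R_{(u,x_0)}$ to select $x_0$. The two contributions add up to the factor $\frac2{\sqrt2}\sqrt{2\log M}=\sqrt{2t}$. This proves \eqref{gwell}.

Now apply Lemma \ref{compare} to $\Psi(y)=\max_p\min_{z\in\mathcal Z}(y_{p,z}+\sqrt{2t}\,\mu z_1)$ and divide by $\sqrt m$. With probability tending to one, some $p$ satisfies
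\[
(\E_m-\E)X_{p,z}\ge\lambda(r^2-\mu z_1-o(1))\qquad\text{for all }z\in\mathcal Z .
\]
This extends to all $\|z\|=r$. Indeed, by \eqref{lipX} and Lemma \ref{bern}(ii) at level $3t$, the left side varies by $O(\lambda k/t)=o(\lambda)$ on every cell of the net, simultaneously for all $p$. Adding \eqref{meanX}, we obtain a pair $(u,x_0)$ for which
\begin{equation}\label{barrier}
f(\rho u_z)-f(\rho u)\ge\kappa^2\lambda(r^2-o(1))\qquad\text{whenever }\|z\|=r .
\end{equation}

\textbf{The radial direction.} The quadratic $s\mapsto f(su_z)$ has second derivative $\E_m\ip a{G(u_z)}^2$. Its first derivative at $s=\rho$ is the empirical mean of
\[
|\ip a{G(u_z)}|\,\big(|\ip a{G(\rho u_z)}|-|\ip a{G(x_0)}|\big).
\]
In the $\psi_1$ norm, this variable is $O(\kappa)$ and is $O(\kappa)$-Lipschitz in $z$. By Lemmas \ref{geom} and \ref{angle}, its mean is $\rho-H(g_d(\angle(u_z,x_0)))+O(d\epsilon)=O(d^{-3})=O(\kappa\lambda)$. Apply both parts of Lemma \ref{bern} at level $2t$, with a union bound over $p$. Uniformly in $p$ and $\|z\|\le r$, the first derivative is then $O(\kappa\lambda)$. In the same way, the second derivative is $1+o(1)$, and $f(\rho u_z)=\kappa^2(\frac12+o(1))$. It follows that
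\[
\bar f(z):=\min_{s\ge0}f(su_z)=f(\rho u_z)-O(\kappa^2\lambda^2)>0,
\]
and that the minimum is attained at some $s(z)=1+o(1)$.

Since $\lambda\to0$, \eqref{barrier} gives $\bar f(z)>\bar f(0)$ whenever $\|z\|=r$. The continuous function $\bar f$ therefore attains its minimum over $\|z\|\le r$ at an interior point $z^\circ$. The point $x=s(z^\circ)u_{z^\circ}$ minimizes $f$ over the open cone $\{su_z:s>0,\ \|z\|<r\}$. It is the required local minimum.
\end{proof}

We now state three of the tools used above. The first collects consequences of the R2WDC, in the spirit of the estimates in \cite{HV,Cocola}. Call $x\neq0$ \emph{regular} if $G_1,\dots,G_d$ are all linear near $x$. Almost every point is regular, and we write $\Lambda_x$ for the Jacobian of $G$ there.

\begin{lem}\label{geom}
Suppose $G$ satisfies the R2WDC with $d\epsilon\le c$. Then:
\begin{itemize}
\item[(i)] $\|\Lambda_xw\|=(1+O(d\epsilon))\|w\|$ for regular $x$ and all $w$. Hence $G$ is Lipschitz with constant $1+O(d\epsilon)\le2$.
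\item[(ii)] $\ip{G(x)}{G(y)}=\cos g_d(\angle(x,y))+O(d\epsilon)$ for unit $x,y$. Moreover, for $\|x\|\le4$,
\begin{equation}\label{meanloss}
\E\,\ell(G(x),G(x_0))=F(x)+O(d\epsilon).
\end{equation}
\item[(iii)] $\|\Lambda_x-\Lambda_y\|^2\le Cd(\angle(x,y)+\epsilon)$ for regular $x,y$.
\item[(iv)] $\R^k$ is covered by at most $\prod_{j=1}^i(en_j/k)^k$ convex cones on each of which $G_i$ is linear. In particular, $\Lambda_x$ takes at most $e^{k\LL}$ values. This part holds for every network.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Lambda_{i,x}$ be the Jacobian of $G_i$ at a regular point $x$. A pre-activation that vanishes at $x$ vanishes near $x$, so $\Lambda_{i,x}=(W_i)_{+,G_{i-1}(x)}\Lambda_{i-1,x}$. Each vector $\Lambda_{i-1,x}w$ is a multiple of a difference of two points in the range of $G_{i-1}$, so the R2WDC applies to it.

(i) Since $Q_{y,y}=I$, layer $i$ multiplies $\|\Lambda_{i-1,x}w\|^2$ by a factor in $[1-\epsilon,1+\epsilon]$. The same induction shows that $G_i(x)=\Lambda_{i,x}x\ne0$. Thus (i) holds for every $G_i$, and by continuity $\|G_i(x)\|=(1+O(d\epsilon))\|x\|$ for all $x$.

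(ii) Let $\vartheta_i=\angle(G_i(x),G_i(y))$. The R2WDC gives $\cos\vartheta_i=\cos g(\vartheta_{i-1})+O(\epsilon)$. The map $\cos\vartheta\mapsto\cos g(\vartheta)$ has derivative $1-\vartheta/\pi\in[0,1]$, so the errors add up to $O(d\epsilon)$. The map $\cos\varphi\mapsto H(\varphi)$ has derivative $1-2\varphi/\pi\in[-1,1]$, which gives \eqref{meanloss}.

(iii) By the proof of (i), $\vartheta_i\le C\angle(x,y)$. Also $\|Q_{G_i(x),G_i(y)}-I\|\le\vartheta_i$. For unit $w$, each layer therefore changes $\ip{\Lambda_{i,x}w}{\Lambda_{i,y}w}$ by at most $C(\angle(x,y)+\epsilon)$. Now expand $\|\Lambda_xw-\Lambda_yw\|^2$ and use (i).

(iv) Layer $i$ cuts each existing cone by at most $n_i$ hyperplanes. This creates at most $\sum_{j\le k}\binom{n_i}j\le(en_i/k)^k$ full-dimensional cells.
\end{proof}

\begin{lem}\label{loss}
Let $\|y_0\|\ge1/2$ and $\tau=\|y-y_0\|+\|y'-y_0\|$. Put $X=\ell(y,y_0)-\ell(y',y_0)$ and $X'=\frac12\ip a{y-y_0}^2-\frac12\ip a{y'-y_0}^2$. Then
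\[
\|X\|_{\psi_1}\le C\tau\|y-y'\|,\qquad\|X-X'\|_{L^2}\le C\tau^{5/4}\|y-y'\| .
\]
\end{lem}

\begin{proof}
Both $|X|$ and $|X'|$ are at most $\frac12|\ip a{y-y'}|\,(|\ip a{y-y_0}|+|\ip a{y'-y_0}|)$. This gives the first bound, and the same bound for the $L^4$ norms of $X$ and $X'$. We have $X=X'$ when $\ip ay$, $\ip a{y'}$ and $\ip a{y_0}$ share a sign. That event fails with probability at most $C\tau$, and H\"older's inequality gives the second bound.
\end{proof}

\begin{lem}\label{bern}
Let $0<t\le m$. Each of the following holds with probability at least $1-2e^{-t}$.
\begin{itemize}
\item[(i)] If $\|X\|_{\psi_1}\le B$ and $\Var X=\sigma^2$, then
\[
|(\E_m-\E)X|\le\sigma\sqrt{2t/m}+CB(t/m)^{2/3}\le C'B\sqrt{t/m}.
\]
\item[(ii)] Let $X_z$ depend continuously on $z$ in a subset of a ball of radius $\tau$ in $\R^k$, with $\|X_z-X_{z'}\|_{\psi_1}\le B\|z-z'\|$. If $t\ge k$, then $\sup_{z,z'}|(\E_m-\E)(X_z-X_{z'})|\le CB\tau\sqrt{t/m}$.
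\end{itemize}
\end{lem}

\begin{proof}
(i) Let $\iota=t/m$. If $\iota\ge c$, this is Bernstein's inequality. Otherwise use $\log\E e^{\beta(X-\E X)}\le\beta^2\sigma^2/2+CB^3|\beta|^3$, which holds for $|\beta|\le c/B$. Chernoff's method bounds the deviation by $\iota/\beta+\beta\sigma^2/2+CB^3\beta^2$. Take $\beta=\sqrt{2\iota}/(\sigma+B\iota^{1/6})$.

(ii) Chain along nets of mesh $2^{-j}\tau$. At level $j\ge1$ there are at most $e^{Cjk}$ links, each of $\psi_1$ norm at most $CB\tau2^{-j}$. By Bernstein's inequality, all of them deviate by at most $CB\tau2^{-j}j\sqrt{t/m}$, except with probability $e^{-jt}$. Sum over $j$.
\end{proof}

\subsection{Determining how fast the landscape flattens}

\begin{lem}\label{angle}
The iterates of $g$ satisfy the following.
\begin{itemize}
\item[(i)] $g_d$ is smooth and concave on $[0,\pi]$, with $0\le g_d'\le1$ and $|g_d''|\le Cd$. The gradient $\nabla F$ is locally $Cd$-Lipschitz on $\{\|x\|\ge1/10\}$.
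\item[(ii)] $g_d(\theta)\asymp\theta/(1+d\theta)$ and $g_d'(\theta)\asymp(\pi-\theta)^2/(1+d\theta)^2$.
\item[(iii)] $g_d(\kappa\tau)=(1+o(1))\,\kappa\tau/(1+\tau)$ as $d\to\infty$, uniformly over $0\le\kappa\tau\le\pi$.
\item[(iv)] The limit \eqref{psi} holds uniformly on compact subsets of $(0,\pi)$, and $\psi$ is continuous there.
\end{itemize}
\end{lem}

\begin{proof}
We have $\cos g(\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$. Hence $0<g(\theta)<\theta$ and $g(\theta)\le\pi/2$ on $(0,\pi]$, and $g$ extends analytically to $0$, with
\[
g(\theta)=\theta-\frac{\theta^2}{3\pi}+O(\theta^3),\qquad g'(\theta)=\frac{(\pi-\theta)\sin\theta}{\pi\sin g(\theta)}\asymp(\pi-\theta)^2 .
\]

(i) On $(0,\pi)$ we have $g''/g'=\cot\theta-(\pi-\theta)^{-1}-g'\cot g$. This is negative for $\theta\ge\pi/2$. For $\theta<\pi/2$, the inequality $g\le\theta$ gives $g'\cot g\ge(1-\theta/\pi)\cot\theta$, and so $g''/g'\le(\theta\cot\theta)/\pi-(\pi-\theta)^{-1}\le0$. Thus $g$ is increasing and concave with $g'(0)=1$. The claims on $g_d$ follow from the chain rule.

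Put $\Phi=H\circ g_d$. Then $|\Phi''|\le Cd$ and $\Phi'(0)=\Phi'(\pi)=0$. Off the line spanned by $x_0$, the eigenvalues of the Hessian of $s\Phi(\theta)$ are among $0$, $(\Phi+\Phi'')/s$ and $(\Phi+\Phi'\cot\theta)/s$. All of these are $O(d/s)$, and $\nabla F$ is continuous across that line away from the origin.

(ii) and (iii). The function $1/g(\theta)-1/\theta$ is positive and continuous on $(0,\pi]$, and it equals $1/(3\pi)+O(\theta)$. Summing it along $\theta_i=g^{\circ i}(\theta)$ gives first $\theta_i\asymp\theta/(1+i\theta)$, and then
\[
1/\theta_d=1/\theta+1/\kappa+O(\log d).
\]
This proves (iii). Now let $\chi(\theta)=g'(\theta)\theta^2/g(\theta)^2$. Then $\chi(\theta)\asymp(\pi-\theta)^2$, and the expansion of $g$ gives $\log\chi(\theta)=O(\theta^2)$ on $(0,\pi/2]$. By the chain rule,
\[
g_d'(\theta)=\frac{\theta_d^2}{\theta^2}\prod_{i=0}^{d-1}\chi(\theta_i),\qquad\text{where }\log\chi(\theta_i)=O(i^{-2})\text{ for }i\ge1 .
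\]
This proves (ii). The product converges uniformly, and $d\theta_d\to3\pi$ uniformly on compact subsets of $(0,\pi)$. This proves (iv).
\end{proof}

\subsection{Subgradients concentrate}

\begin{prop}\label{conc}
There is a universal constant $K_0$ with the following property. Let $q\le1/(K_0d)$ and $h=q^8$, and let $G$ satisfy the R2WDC with $\epsilon\le q^{16}$. Suppose $m\ge\sqrt\epsilon\,k\LL$ and $K_0k\log(1/q)\le t\le m/K_0$. Then with probability at least $1-Ce^{-t}$, the following hold for all unit $x_0$ and $w$.
\begin{itemize}
\item[(a)] For $1/5<\|x\|<3$, both $\E_mY$ and $\E Y$ are $(C/h)$-Lipschitz in $(x,w,x_0)$, and $\E Y=\ip{\nabla F(x)}w+O(q^7)$. At every regular such $x$ where $f$ is differentiable,
\begin{equation}\label{semi}
\ip{\nabla f(x)}w\ge\E_mY(x,w,x_0)-Cq^{7/2}.
\end{equation}
\item[(b)] If $1/4\le\|x\|\le2$ and $v\in\partial f(x)$, then $\|v-\nabla F(x)\|\le C\sqrt{t/m}\,\Delta(x)+Cq^{7/2}$.
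\item[(c)] If $\|x-x_0\|<q$ and $v\in\partial f(x)$, then $\ip v{x-x_0}\ge\frac12\|x-x_0\|^2$.
\end{itemize}
\end{prop}

\begin{proof}
\textbf{Variation of the Jacobian.} We first show that, with probability at least $1-Ce^{-m}$,
\begin{equation}\label{modulus}
\|A(\Lambda_x-\Lambda_y)\|\le C\sqrt{d(\angle(x,y)+h)}\qquad\text{for all regular }x,y .
\end{equation}
A fixed $n\times k$ matrix $B$ satisfies $\|AB\|\le\|B\|(1+\sqrt{k/m}+\sqrt{2\tau/m})$ except with probability $e^{-\tau}$. Let $\mathcal N_j$ be a $2^{-j}$-net of the unit sphere consisting of at most $(C2^j)^k$ regular points. For each $j\ge0$, apply this bound with $\tau=m+C(j+1)k$ to all differences of Jacobians at points of $\mathcal N_j\cup\mathcal N_{j+1}$. Using Lemma \ref{geom}(iv), apply it also with $\tau=m+2k\LL$ to all differences of Jacobians.

Given regular unit $x,y$, choose $j_0\le j_1$ with $2^{-j_0}\asymp\angle(x,y)+h$ and $2^{-j_1}\asymp\epsilon$. Join $x$ to $y$ through their nearest points in $\mathcal N_{j_1},\dots,\mathcal N_{j_0}$. Lemma \ref{geom}(iii) gives
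\[
\|A(\Lambda_x-\Lambda_y)\|\le C\sum_{j=j_0}^{j_1}\sqrt{d2^{-j}}\Big(1+\sqrt{(j+1)k/m}\Big)+C\sqrt{d\epsilon}\Big(1+\sqrt{k\LL/m}\Big).
\]
The sum is at most $C\sqrt{d2^{-j_0}}$, because $(j_0+1)k\le Cm$. The last term is at most $C\sqrt d\,\epsilon^{1/4}\le C\sqrt{dh}$. This proves \eqref{modulus}.

Consequently, for regular $x$ with $\|x\|\ge1/5$, and $y,y'\in\mathcal B(x,\tau)$ with $\tau\le1/10$,
\begin{equation}\label{linear}
\big\|AG(y)-AG(y')-A\Lambda_x(y-y')\big\|\le C\sqrt{d(\tau+h)}\,\|y-y'\| .
\end{equation}

\textbf{Proof of (c).} Let $N_1,N_2$ be centered, jointly Gaussian variables with variances in $[1/2,2]$. By Cauchy--Schwarz,
\[
\E(|N_1|-L|N_2|)_+^2\le C\big[\Pro(|N_2|\le L^{-1/2})+\Pro(|N_1|\ge L^{1/2})\big]^{1/2}.
\]
Fix a universal $L$ that makes this at most $10^{-5}$. Let $x'$ and $w'$ range over a $q$-net of regular unit vectors, and put $\xi'=A\Lambda_{x'}w'$. If $K_0$ is large, then Lemma \ref{bern}(i) at level $2t$ gives, with probability at least $1-Ce^{-t}$ and for all such $x',w'$,
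\[
0.95\le\|\xi'\|\le1.05,\qquad\big\|(|\xi'|-L|AG(x')|)_+\big\|\le0.01 .
\]
Together with \eqref{modulus}, the first bound shows that $\|A\Lambda_x\|\le2$ for all regular $x$. So $AG$ is $2$-Lipschitz.

Let $x$ be a regular point where $f$ is differentiable. Put $\alpha=AG(x)$, $\beta=AG(x_0)$ and $\varrho=\alpha-\diag(\sgn\alpha)|\beta|$. By convexity of the absolute value, for all $y$,
\begin{equation}\label{major}
f(y)\le f(x)+\ip\varrho{AG(y)-\alpha}+\tfrac12\|AG(y)-\alpha\|^2 .
\end{equation}
Equality holds at $y=x$, so $\nabla f(x)=(A\Lambda_x)^\top\varrho$.

Suppose that $0<r:=\|x-x_0\|<q$. Put $w=(x-x_0)/r$ and $\xi=(\alpha-\beta)/r$, and choose net points $x',w'$ within $q$ of $x_0,w$. For large $K_0$, \eqref{modulus} and \eqref{linear} show that each of $\|\xi-\xi'\|$, $\|A\Lambda_xw-\xi'\|$ and $L\|\beta-AG(x')\|$ is at most $0.005$. Therefore
\[
\ip\xi{A\Lambda_xw}\ge0.88,\qquad\|(|\xi|-L|\beta|)_+\|\le0.02 .
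\]
The $j$-th entry of $\varrho-r\xi$ vanishes unless $\alpha_j\beta_j\le0$. In that case $|\beta_j|\le r|\xi_j|$. Since $Lr\le1/2$, the entry is then at most $2r|\xi_j|\le4r(|\xi_j|-L|\beta_j|)_+$ in absolute value. Hence $\|\varrho-r\xi\|\le0.08r$, and
\[
\ip{\nabla f(x)}w=\ip\varrho{A\Lambda_xw}\ge(0.88-0.16)r\ge r/2 .
\]
Taking limits and convex hulls proves (c).

\textbf{Proof of (a).} The Lipschitz bounds hold because $G$ and $AG$ are $2$-Lipschitz. By \eqref{meanloss} and Lemma \ref{angle}(i), we have $\E Y=\ip{\nabla F(x)}w+O(d\epsilon/h+dh)$, and this error is $O(q^7)$. For \eqref{semi}, set $y=x+hw$ in \eqref{major}. Then use \eqref{linear}, $\|\varrho\|\le C$ and $\sqrt{dh}\le q^{7/2}$.

\textbf{Proof of (b).} Lemma \ref{geom}(ii) gives
\[
\|G(x)-G(x_0)\|^2=(s-1)^2+2s(1-\cos\varphi)+O(d\epsilon).
\]
So $\|Y\|_{\psi_1}\le C(\Delta(x)+q^7)$ by Lemma \ref{loss}. The triples $(x,w,x_0)$ in (a) have an $h^2$-net with at most $e^t$ points. Apply Lemma \ref{bern}(i) at level $2t$ on this net. Then pass to all triples, using (a) and the fact that $\Delta$ is $C$-Lipschitz in $(x,x_0)$. This gives
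\[
|\E_mY-\ip{\nabla F(x)}w|\le C\sqrt{t/m}\,\Delta(x)+Cq^7 .
\]
By \eqref{semi}, for almost every $x$ and all unit $w$,
\[
\ip{\nabla f(x)-\nabla F(x)}w\ge-C\sqrt{t/m}\,\Delta(x)-Cq^{7/2}.
\]
Since $w$ is arbitrary, this bounds the norm of $\nabla f(x)-\nabla F(x)$. Taking limits and convex hulls proves (b).
\end{proof}

\subsection{Random fluctuations form wells}

The first lemma of this section finds a tilted well among independent Gaussian fields. The second transfers it to the empirical risk.

\begin{lem}\label{well}
Fix $\gamma\in(0,1)$ and a function $\Sigma(\tau)=\Sigma(0)-\tau^2/2+\tau^3+O(\tau^4)$. The following holds for every sufficiently small $r>0$, depending only on $\gamma$ and $\Sigma$. Let $P_1,\dots,P_M$ be independent centered Gaussian fields on $\R^{k-1}$ with covariance $\Sigma(\|z-z'\|)$. Let $\mathcal Z\subset\{\|z\|=r\}$ be finite, and let $0\le\mu\le1-\gamma/4$. If $(\log M)/k\to\infty$, then with probability tending to one some $i$ satisfies
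\[
P_i(z)-P_i(0)\ge\sqrt{2\log M}\,(r^2-\mu z_1)\qquad\text{for all }z\in\mathcal Z .
\]
\end{lem}

\begin{proof}
Consider one field $P$, and write $I_z=P(z)-P(0)$. Define
\[
S_1=P(re_1)-P(-re_1),\qquad S_2=P(re_1)+P(-re_1)-2P(0),\qquad S=-\frac\mu{2r}S_1+\frac4rS_2 .
\]
For small $r$,
\[
\Var S_1=2\Sigma(0)-2\Sigma(2r)\le4r^2,\qquad\Var S_2=6\Sigma(0)-8\Sigma(r)+2\Sigma(2r)=8r^3+O(r^4).
\]
Hence $\sqrt{\Var S}\le\mu+12\sqrt r\le1-\gamma/8$.

For $\|z\|=r$ put $\tau_\pm=\|z\mp re_1\|$, so that $\tau_\pm^2=2r^2\mp2rz_1$. Then
\begin{align*}
\Cov(I_z,S_1)&=\Sigma(\tau_+)-\Sigma(\tau_-)=2rz_1+\tau_+^3-\tau_-^3+O(r^4),\\
\Cov(I_z,S_2)&=\Sigma(\tau_+)+\Sigma(\tau_-)-4\Sigma(r)+2\Sigma(0)=\tau_+^3+\tau_-^3-4r^3+O(r^4).
\end{align*}
We have $|\tau_+^3-\tau_-^3|\le8r^3$, and convexity gives $\tau_+^3+\tau_-^3\ge4\sqrt2\,r^3$. So for small $r$,
\begin{equation}\label{shape}
\Cov(I_z,S)\ge-\mu z_1+(16\sqrt2-20)r^2-O(r^3)\ge-\mu z_1+2r^2 .
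\end{equation}

On the ball of radius $r$ we have $\E(P(z)-P(z'))^2\le\|z-z'\|^2$. The Sudakov--Fernique inequality therefore gives $\E\max_{\mathcal Z}|I_z|\le2r\sqrt k$. So the event $E=\{\max_{\mathcal Z}|I_z|\le4r\sqrt k\}$ has probability at least $1/2$. Let $T=\sqrt{2\log M}$. By a Gaussian shift of measure, and because $E$ is invariant under $P\mapsto-P$,
\[
\Pro\Big(\max_{\mathcal Z}|I_z-T\Cov(I_z,S)|\le4r\sqrt k\Big)=e^{-T^2\Var S/2}\,\E[\one_E\cosh(TS)]\ge\tfrac12M^{-(1-\gamma/8)^2}.
\]
With probability tending to one, the event on the left occurs for at least one of the $M$ fields. Eventually $4r\sqrt k\le r^2T$, and \eqref{shape} completes the proof.
\end{proof}

\begin{lem}\label{compare}
Suppose $t\to\infty$ and $t/m\to0$. Let $X=(X_{p,z})$ be a function of $a$ with at most $e^{2t}$ coordinates, each of $\psi_1$ norm $O(1)$. Let $Z$ be a centered Gaussian vector whose covariance matrix differs from that of $X$ by $o(1)$, uniformly over entries. For arbitrary constants $c_{p,z}$, let $\Psi(y)=\max_p\min_z(y_{p,z}+c_{p,z})$. Then both $\Psi(\sqrt m(\E_m-\E)X)$ and $\Psi(Z)$ equal $\E\Psi(Z)+o(\sqrt t)$ in probability.
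\end{lem}

\begin{proof}
The map $\Psi$ is $1$-Lipschitz for the sup norm. Let $B=\min\{t^{1/4},(m/t)^{1/12}\}\to\infty$, and let $\tilde X$ be $X$ with each coordinate clipped to $[-B,B]$. The coordinates of $X-\tilde X$ have variance $o(1)$ and bounded $\psi_1$ norm. By Lemma \ref{bern}(i) at level $3t$, replacing $X$ by $\tilde X$ changes the statistic by $o(\sqrt t)$ in probability. It changes each covariance by $o(1)$.

Write $S=\sqrt m(\E_m-\E)\tilde X=\sum_{j=1}^mS_j$, where the $S_j$ are independent and centered, with $\|S_j\|_\infty\le2B/\sqrt m$. The Efron--Stein inequality gives $\Var\Psi(S)\le CB^2=o(t)$. The Gaussian Poincar\'e inequality gives $\Var\Psi(Z)=O(1)$. It remains to compare the means.

For $\beta>0$ let
\[
\Psi_\beta(y):=\frac1\beta\log\sum_p\Big(\sum_ze^{-\beta(y_{p,z}+c_{p,z})}\Big)^{-1}.
\]
Then $|\Psi_\beta-\Psi|\le2t/\beta$. For $l\le3$, the absolute values of the $l$-th order partial derivatives of $\beta^{-1}\log\sum_ie^{\beta y_i}$ sum to at most $C\beta^{l-1}$. By the chain rule, the same is true of $\Psi_\beta$.

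Take $Z$ independent of $S$, and set $T_\tau=\sqrt\tau S+\sqrt{1-\tau}Z$ for $0\le\tau\le1$. Then
\[
2\frac d{d\tau}\E\Psi_\beta(T_\tau)=\sum_j\frac{\E\ip{\nabla\Psi_\beta(T_\tau)}{S_j}}{\sqrt\tau}-\frac{\E\ip{\nabla\Psi_\beta(T_\tau)}Z}{\sqrt{1-\tau}} .
\]
By Gaussian integration by parts, the last fraction equals $\E\ip{\nabla^2\Psi_\beta(T_\tau)}{\Cov Z}$. In the $j$-th summand, expand the gradient around $T_\tau-\sqrt\tau S_j$, which is independent of $S_j$. Then move the argument of the Hessian back to $T_\tau$. This shows that the summand equals
\[
\E\ip{\nabla^2\Psi_\beta(T_\tau)}{\Cov S_j}+O(\beta^2B^3m^{-3/2}).
\]
Summing over $j$ and integrating over $\tau$ gives
\[
|\E\Psi(S)-\E\Psi(Z)|\le4t/\beta+o(1)\,\beta+C\beta^2B^3/\sqrt m .
\]
Take $\beta=L\sqrt t$ with $L$ fixed. Since $B^3\sqrt{t/m}\to0$, the right side is $(4/L+o(1))\sqrt t$. As $L$ is arbitrary, the lemma follows.
\end{proof}

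\subsection{Gaussian networks satisfy the R2WDC}

The following is due, up to the form of the constants, to \cite{DRZ} in case (E) and to \cite{Cocola} in case (I). We derive it in the form used above.

\begin{prop}\label{weights}
For $0<\epsilon\le1/2$, an $\epsilon$-wide Gaussian network satisfies the R2WDC with constant $\epsilon$ with probability at least $1-\sum_ie^{-c\epsilon^3n_i}$.
\end{prop}

\begin{proof}
We use Theorem 3.2 of \cite{DRZ}, which reads as follows in our normalization. If $W\in\R^{N\times l}$ has i.i.d.\ $\mathcal N(0,2/N)$ entries and $N\ge Cl\epsilon^{-2}\log(1/\epsilon)$, then with probability at least $1-e^{-cl}$,
\[
\|W_{+,y}^\top W_{+,y'}-Q_{y,y'}\|\le\epsilon\qquad\text{for all non-zero }y,y'\in\R^l .
\]
This property is inherited by restrictions to subspaces. We may therefore append independent columns until there are $\lfloor c\epsilon^3N\rfloor$ of them. So whenever $l\le c\epsilon^3N$, the property holds with probability at least $1-e^{-c'\epsilon^3N}$.

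In case (E), a union bound over the layers finishes the proof. In case (I), condition on $W_1,\dots,W_{i-1}$. By Lemma \ref{geom}(iv), the range of $G_{i-1}$ lies in a union of at most $J=\prod_{1\le j<i}(en_j/k)^k$ subspaces of dimension at most $k$. Each instance of the R2WDC involves six points of this range, so it takes place in one of at most $J^6$ subspaces of dimension at most $6k$. The restriction of $W_i$ to each of them is Gaussian. By (I), the failure probability at layer $i$ is at most $J^6e^{-c'\epsilon^3n_i}\le e^{-c'\epsilon^3n_i/2}$.
\end{proof}

\end{document}
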